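# The Computable Intervals a Sequence Can Produce Randomness for: A Classification for Martin-Löf, Computable and Schnorr Randomness

Claude

*Autonomous unpublished manuscript*

**Abstract.** A binary sequence can be random for a probability interval instead of a single probability. We study the *spectrum* of a sequence: the set of computable intervals for which it computes a random sequence. For Martin-Löf, computable and Schnorr randomness, we determine all spectra. They are exactly the non-empty sets that are closed under simulating one interval from another by Boolean functions. The main step shows that imprecise randomness cannot in general be pooled. For every non-empty family of computable intervals inside $(0,1)$, finite or infinite, some sequence computes a Martin-Löf random sequence for each member, while the smallest interval of anything it computes can be simulated from a single member. This holds even for weak Church randomness. We also show that every non-computable oracle, used as side information, widens the smallest Church interval of some almost Martin-Löf random sequence from $\{1/2\}$ to $[0,1]$.

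**Keywords:** probability intervals · Martin-Löf randomness · Church randomness · Turing degrees · randomness extraction

## 1 Introduction

In algorithmic randomness, an infinite sequence such as $\omega=1101000110\dots$ is called random with respect to a model. For precise models, the choice of model matters little once the sequence may be processed by an algorithm. By a theorem of Levin and Kautz, every non-computable sequence that is Martin-Löf random for a computable measure computes one that is Martin-Löf random for a fair coin; see [2].

De Cooman and De Bock [3] extended randomness to probability intervals. They showed that some sequences are random for an interval but not for any more precise computable model. Persiau, De Bock and De Cooman [9] then associated a smallest interval with each sequence, for each of six randomness notions. These intervals describe a sequence as it is written down. Here we ask which intervals can be reached from it by computation.

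Two earlier lines of work are closest to this question. The first concerns finite strings. Santha and Vazirani [11] showed that no Boolean function reduces the bias of a coin that an adversary controls within a symmetric interval, and Beigi, Etesami and Gohari [1] found the ranges of probabilities that such functions attain. Two *independent* coins of this kind do yield nearly fair bits [12]. The second line concerns effective dimension. Miller [7] constructed a sequence of dimension $1/2$ that computes nothing of higher dimension, whereas Zimand [13] showed that two independent sequences of positive dimension compute a sequence of dimension one. These results do not tell us which combinations of intervals one sequence can produce randomness for.

We answer three questions. (i) If we hold random sequences for many computable intervals, with no guarantee of independence, can we combine them to reach a new interval? (ii) Which sets of computable intervals arise as the set that one sequence produces randomness for? (iii) If a second sequence is instead used to test the first, when does this leave the smallest intervals unchanged?

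The answer to the first question is no, in general, even for infinitely many sequences and arbitrary Turing reductions. This is our main result. It leads to a complete answer to the second question for Martin-Löf, computable and Schnorr randomness. For the third question we show that, for four of the six notions, only computable side information is harmless.

Section 2 recalls the six randomness notions, and Section 3 introduces spectra and simulation. Sections 4, 5 and 6 take up the three questions in turn. Appendix A fixes our conventions on computability, and Appendix B contains the proofs.

## 2 Interval forecasts and randomness

We follow the terminology of [9]. A *path* is an element $\omega$ of $\{0,1\}^{\mathbb N}$, and $\omega_{1:n}$ is its prefix of length $n$. A *situation* is a finite binary string. The set of situations is $\mathbb S$, and $s\sqsubseteq t$ means that $s$ is a prefix of $t$.

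An *interval forecast*, or simply an interval, is a non-empty closed interval $I\subseteq[0,1]$. It is *computable* if its endpoints are, and *degenerate* if it contains $0$ or $1$. We topologise intervals by their endpoints, and let $I^\epsilon:=[\min I-\epsilon,\max I+\epsilon]\cap[0,1]$. For a *gamble* $f\colon\{0,1\}\to\mathbb R$, let $\Delta f:=f(1)-f(0)$ and
$$E_r(f):=rf(1)+(1-r)f(0),\qquad \overline E_I(f):=\max_{r\in I}E_r(f),\qquad \underline E_I(f):=\min_{r\in I}E_r(f).$$
A *supermartingale* for $I$ is a map $M\colon\mathbb S\to\mathbb R$ such that $\overline E_I(M(s\,\cdot))\le M(s)$ for all $s$. A *test* supermartingale is a non-negative one with initial value $1$. It is the capital of a player, Sceptic, who bets against $I$.

**Definition 1 ([3,9]).** For an interval $I$, a path $\omega$ is

- *Martin-Löf* (ML) random if all lower semicomputable test supermartingales for $I$ are bounded on $\omega$;
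- *weakly Martin-Löf* (wML) random if this holds for those that are products of lower semicomputable non-negative one-step multipliers;
- *computably* (C) random if this holds for the computable ones;
- *Schnorr* (S) random if there are no computable test supermartingale $T$ for $I$ and computable, non-decreasing, unbounded $\tau\ge0$ with $\limsup_n[T(\omega_{1:n})-\tau(n)]\ge0$;
- *Church* (CH) random if, whenever a recursive rule selects infinitely many outcomes of $\omega$, each on the basis of the earlier ones, all limit points of the relative frequency of ones among them lie in $I$;
- *weakly Church* (wCH) random if this holds for the rules that select a fixed recursive set of positions.

The letter R stands for any of these six notions. The *smallest interval* $I_{\rm R}(\omega)$ is the intersection of all intervals that $\omega$ is R-random for. A path is *almost* R-random for $I$ if it is R-random for $I^\epsilon$ for all $\epsilon>0$.

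**Proposition 1 ([9, Sections 4 and 5]).** *A path that is R-random for an interval is R-random for every larger one. For every interval,*
$$\mathrm{ML}\Rightarrow\mathrm{wML}\Rightarrow\mathrm C\Rightarrow\mathrm S\Rightarrow\mathrm{wCH}\qquad\text{and}\qquad \mathrm C\Rightarrow\mathrm{CH}\Rightarrow\mathrm{wCH}.$$
*Every $I_{\rm R}(\omega)$ is non-empty and includes $I_{\rm wCH}(\omega)$, and $\omega$ is wCH-random for $I_{\rm wCH}(\omega)$.*

Degenerate intervals require no randomness: for each of them, a constant path is ML-random. Conversely, a computable path is constant on an infinite recursive set of positions, so it is wCH-random for degenerate intervals only.

## 3 Spectra and simulation

We write $y\le_T\omega$ if the path $y$ is computable from the path $\omega$.

**Definition 2.** The *R-spectrum* $\mathcal S_{\rm R}(\omega)$ is the set of computable intervals $J$ such that some $y\le_T\omega$ is R-random for $J$.

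One way of processing a path is to cut it into blocks and apply a Boolean function $g\colon\{0,1\}^n\to\{0,1\}$ to each block. Suppose that every outcome equals $1$ with a conditional probability in $I$. The probability that $g$ returns $1$ then ranges over an interval
$$g(I):=[\underline P_I(g),\overline P_I(g)].$$
Formally, both endpoints equal $g$ when $n=0$. For $n>0$, with $g_x:=g(x,\cdot)$,
$$\underline P_I(g):=\underline E_I\big(x\mapsto\underline P_I(g_x)\big),\qquad \overline P_I(g):=\overline E_I\big(x\mapsto\overline P_I(g_x)\big).\tag{1}$$
For example, the conjunction of two outcomes turns $[p,q]$ into $[p^2,q^2]$. Negation turns it into its *reflection* $[1-q,1-p]$.

**Definition 3.** An interval $I$ *simulates* an interval $J$ if for every $\epsilon>0$ there is a Boolean function $g$ with $g(I)\subseteq J^\epsilon$. The set of intervals that $I$ simulates is $\mathcal C(I)$.

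The set $\mathcal C(I)$ is topologically closed, is closed under enlarging intervals, and contains $I$ and all degenerate intervals. If $I=\{p\}$ with $0<p<1$, it contains every interval, because the probabilities of long strings are uniformly small. For intervals symmetric about $1/2$, the ranges $g(I)$ are studied in [1, Appendix A].

Simulation preserves randomness.

**Proposition 2.** *Let $\mathrm R\in\{\mathrm{ML},\mathrm C,\mathrm S\}$, and let $I$ and $J\in\mathcal C(I)$ be computable intervals. Every path that is R-random for $I$ computes a path that is R-random for $J$.*

To compare intervals at different locations, we use the *log-odds width*
$$\lambda([p,q]):=\ln\frac{q(1-p)}{p(1-q)},$$
with $\lambda(I):=\infty$ for degenerate $I$. The following sharp form of the bound of Santha and Vazirani is obtained by the inductive method of [1].

**Proposition 3.** *Let $0<\lambda(I)<\infty$ and $J\in\mathcal C(I)$. Then $\lambda(J)\ge\lambda(I)$, with equality only if $J$ is $I$ or its reflection.*

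## 4 Can imprecisely random paths be pooled?

An algorithm with access to several random paths has many more options than those of Section 3. It can combine their outcomes, use one path to choose positions in another, or withhold its output until two paths agree on a long block. With infinitely many paths, it can also try to move on to ever more precise ones. Our main result says that none of this is guaranteed to help.

**Theorem 1.** *Let $\mathcal G$ be any non-empty set of computable non-degenerate intervals. There is a path $\omega$ such that*

1. *for every $I\in\mathcal G$, some $y\le_T\omega$ is ML-random for $I$;*
2. *for every path $y\le_T\omega$, there is a single $I\in\mathcal G$ such that $I_{\rm R}(y)\in\mathcal C(I)$ for all six notions R.*

The set $\mathcal G$ need not be recursively enumerable. Note also that no closure of $\bigcup_{I\in\mathcal G}\mathcal C(I)$ is taken in the second statement. Together with Proposition 2, the theorem gives a statement in which Boolean functions no longer appear.

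**Corollary 1.** *Let $\mathcal G$ be as in Theorem 1 and let $J$ be a computable interval. Suppose that every path that computes an ML-random path for each member of $\mathcal G$ also computes a wCH-random path for $J$. Then there is one $I\in\mathcal G$ such that every ML-random path for $I$ computes an ML-random path for $J$.*

The proof of Theorem 1 writes the random paths on separate tapes. Each tape must respect its own interval, but the tapes may be coupled arbitrarily. By duality, if no coupling can bias an output bit, then this is certified by supermartingales that each read only one tape. An exponential transform turns these certificates into a way of making the algorithm diverge. If divergence cannot be arranged, we can therefore bias the output bits, and we show how to do so along a recursive set of positions.

## 5 Which sets of intervals are spectra?

Call a set $\mathcal S$ of computable intervals *closed under simulation* if it contains every computable interval that one of its members simulates. Proposition 2 shows that spectra have this property. Apart from being non-empty, they satisfy no other constraint.

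**Theorem 2.** *Let $\mathcal S$ be a set of computable intervals and let $\mathrm R\in\{\mathrm{ML},\mathrm C,\mathrm S\}$. Then $\mathcal S=\mathcal S_{\rm R}(\omega)$ for some path $\omega$ if and only if $\mathcal S$ is non-empty and closed under simulation. In that case, there is one path whose spectrum is $\mathcal S$ for all six notions.*

In particular, every non-empty union of ML-spectra is an ML-spectrum. The next result illustrates how much freedom this leaves.

**Corollary 2.** *In each of the following statements, one path serves for all six notions R.*

1. *For every real $\lambda_0\ge0$, there is a path $\omega$ such that $\inf\{\lambda(I_{\rm R}(y)):y\le_T\omega\}$ equals $\lambda_0$ and is not attained.*
2. *Let $\mathcal G$ be a non-empty set of computable intervals that is closed under reflection and whose members have a common log-odds width $\lambda_0\in(0,\infty)$. There is a path $\omega$ for which this infimum equals $\lambda_0$, and for which the intervals $I_{\rm R}(y)$ that attain it are exactly the members of $\mathcal G$.*

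The path constructed for $\lambda_0=0$ computes an ML-random path for $[1/2-\epsilon,1/2+\epsilon]$ for every $\epsilon\in(0,1/2]$. Yet it computes no path that is almost random for $1/2$, in any of the six senses.

## 6 When does side information change the smallest intervals?

So far, additional paths have served as raw material. We now hand one to Sceptic. Let $I^\alpha_{\rm R}(\omega)$ be the smallest interval obtained when the algorithms in Definition 1 may consult a path $\alpha$.

For the fair coin, there are non-computable $\alpha$ relative to which every ML-random path remains ML-random [6]. Nies identified them as the $K$-trivial ones [8]. This phenomenon disappears when randomness is weakened to almost randomness.

**Theorem 3.** *Let $\alpha\not\le_T\beta$. There is a path $\omega$ that is almost ML-random for $1/2$ relative to $\beta$, and for which $I^\alpha_{\rm CH}(\omega)=[0,1]$. Hence, for $\mathrm R\in\{\mathrm{ML},\mathrm{wML},\mathrm C,\mathrm{CH}\}$ and any paths $\alpha,\beta$,*
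$$\big(I^\alpha_{\rm R}(\omega)\subseteq I^\beta_{\rm R}(\omega)\text{ for all }\omega\big)\iff\alpha\le_T\beta.$$

For these four notions, the smallest intervals relative to a path therefore determine its Turing degree.

## 7 Conclusions and future work

For computable intervals, and for Martin-Löf, computable and Schnorr randomness, simulation from one interval at a time is the only law that all spectra obey. Neither holding several random paths nor holding arbitrarily precise ones guarantees anything more.

Some questions remain. For the other three notions, we have shown that every non-empty set closed under simulation is a spectrum, but we do not claim the converse. Our construction also uses the computability of the intervals, and we have no classification without it. Finally, it would be interesting to know what can be pooled from paths that are random relative to one another.

## Appendix A

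We use standard notions from computability theory [4], and abbreviate 'recursively enumerable' to r.e. A real map is lower semicomputable if it is the pointwise limit of a non-decreasing recursive sequence of rational maps.

A *word* is a finite sequence of letters $(j,x)\in\mathbb N\times\{0,1\}$. We read the letter $(j,x)$ as 'append $x$ to tape $j$', and let $v^j\in\mathbb S$ be the content of tape $j$ after the word $v$. An infinite word is identified with a path through the coding $(j,x)\mapsto0^j1x$. A set of words is *open* if it contains all extensions of its members.

For a Turing functional $\Phi$, we write $\Phi^v(n)=x$ if $\Phi$ outputs the bit $x$ on input $n$ while reading only the prefix $v$ of its oracle. The sets $\{v:\Phi^v(n)=x\}$ are open and uniformly r.e.

We also use the effective compactness of the Hilbert cube. Given an r.e. list of non-strict inequalities between computable continuous functions of finitely many coordinates of $[0,1]^{\mathbb N}$, it is semi-decidable that they have no common solution.

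## Appendix B

### Proofs for Section 3

**Proof of Proposition 2.** For degenerate $J$, take a constant path. Otherwise let $J=[a,b]$, fix a rational $\kappa$ with $0<\kappa\le\min\{a,1-b\}$, and put $J_k:=J^{\kappa2^{-k}}$ for $k\ge1$. For every gamble $f\ge0$,
$$\overline E_{J_k}(f)\le(1+2^{-k})\overline E_J(f).$$
By searching, we find a recursive sequence of Boolean functions $g_k$, each with at least one input, such that $\underline P_I(g_k)>a-\kappa2^{-k}$ and $\overline P_I(g_k)<b+\kappa2^{-k}$. Cut $\omega$ into consecutive blocks, and let $y_k$ be the value of $g_k$ on the $k$th block.

Let $T$ be a test supermartingale for $J$, and put $c_k:=\prod_{i=1}^k(1+2^{-i})^{-1}\ge1/3$. If a situation $s$ consists of $k$ complete blocks with output $t$, let $T'(s):=c_kT(t)$. Inside blocks, define $T'$ by the backward recursion $T'(s):=\overline E_I(T'(s\,\cdot))$. If $s$ consists of $k-1$ complete blocks with output $t$, then (1) gives
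$$\overline E_I(T'(s\,\cdot))=c_k\overline E_{g_k(I)}(T(t\,\cdot))\le c_{k-1}T(t)=T'(s).$$
So $T'$ is a test supermartingale for $I$. It is lower semicomputable, or computable, if $T$ is. After $k$ blocks of $\omega$, its value is at least $T(y_{1:k})/3$. This settles the cases ML and C. For S, replace a growth function $\tau$ by $n\mapsto\tau(k(n))/3$, where $k(n)$ is the number of blocks completed at time $n$. ∎

**Proof of Proposition 3.** Let $I=[p,q]$, $Q:=e^{\lambda(I)}>1$, $D(z):=1+(Q-1)z$ and $h(z):=Qz/D(z)$. Then $h(p)=q$, $h(1-q)=1-p$, and $h'\ge1/Q$ on $[0,1]$. Let $d(z)$ be the distance from $z$ to $\{0,p,1-q,1\}$.

Consider a gamble $f$ with values $x<y$ in $[0,1]$, and put $\delta:=y-x$. Then $z:=\underline E_I(f)=(1-\sigma)x+\sigma y$ for some $\sigma\in\{p,1-q\}$. With $\tau:=h(\sigma)$, every non-decreasing $\phi$ satisfies $\overline E_I(\phi\circ f)=(1-\tau)\phi(x)+\tau\phi(y)$. Let $u:=D(y)/D(x)$, so $1\le u\le1+(Q-1)\delta$. Direct calculation gives
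$$
\begin{aligned}
\overline E_I(h\circ f)-h(z)&=\big(h(y)-h(x)\big)\Big(\frac{\sigma Q}{1-\sigma+\sigma Q}-\frac{\sigma u}{1-\sigma+\sigma u}\Big)\\
&\ge\frac\delta Q\cdot\frac{\sigma(1-\sigma)(Q-u)}{Q^2}\ge c\,\delta(1-\delta),
\end{aligned}
$$
where $c>0$ depends only on $I$. Moreover, $d$ is $1$-Lipschitz and $d(z)\le|z-\sigma|\le1-\delta$, so
$$d(z)-(1-\tau)d(x)-\tau d(y)\le\min\{\delta,1-\delta\}\le2\delta(1-\delta).$$
Let $\epsilon:=\min\{c/2,1/Q\}$. Then $\tilde h:=h+\epsilon d$ is non-decreasing, fixes $0$ and $1$, and satisfies $\tilde h(\underline E_I(f))\le\overline E_I(\tilde h\circ f)$ for all gambles $f$ with values in $[0,1]$.

Induction using (1) yields $\overline P_I(g)\ge\tilde h(\underline P_I(g))$ for every $g$. By continuity, $b\ge h(a)+\epsilon d(a)$ for all $J=[a,b]\in\mathcal C(I)$. For non-degenerate $J$, the inequality $b\ge h(a)$ says that $\lambda(J)\ge\lambda(I)$. Equality forces $b=h(a)$ and $a\in\{p,1-q\}$. For degenerate $J$, there is nothing to prove. ∎

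### Proofs and additional material for Section 4

We begin with two lemmas about one tape. Functions satisfying inequalities like (2) are used in [1] to bound the ranges $g(I)$. We need a smooth one for every interval that $I$ does not simulate.

**Lemma 1.** *Let $I=[p,q]$ be non-degenerate and $J=[a,b]\notin\mathcal C(I)$. There are $\gamma>0$ and a smooth increasing $h\colon[0,1]\to[0,1]$ such that $h(0)=0$, $h(a)>b$ and*
$$\overline E_I(h\circ f)\ge h(\underline E_I(f))+\gamma|\Delta f|\quad\text{for all }f\colon\{0,1\}\to[0,1].\tag{2}$$

*Proof.* Since $\mathcal C(I)$ omits an interval, $p<q$. Fix $\epsilon>0$ such that no $g(I)$ is included in $J^\epsilon$. For $z\le1$, let
$$H(z):=\inf\{\overline P_I(g):\underline P_I(g)\ge z\},$$
and let $H(z):=1$ for $z>1$. Then $H$ is non-decreasing, vanishes for $z\le0$, and satisfies $1\ge H(a-\epsilon)\ge b+\epsilon$.

Any two Boolean functions can be padded to the same number of inputs and used as $g_0$ and $g_1$ in (1). So for every gamble $f\le1$,
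$$H(\underline E_I(f))\le\overline E_I(H\circ f)=E_r(H\circ f),$$
where $r=q$ if $\Delta f\ge0$ and $r=p$ otherwise. This $r$ does not change when a constant is subtracted from $f$.

Let $k$ be a smooth probability density supported in $(0,\epsilon)$, and put $G(z):=\int H(z-t)k(t)\,dt$. Then $G$ is smooth and non-decreasing, $G(0)=0$ and $G(a)\ge b+\epsilon$. Applying the last display to $f-t$ and integrating gives $G(\underline E_I(f))\le E_r(G\circ f)$.

Now take $h(z):=(1-\epsilon/2)G(z)+\epsilon z/2$. Then $h(a)\ge b+\epsilon/2$. Since $E_r(f)-\underline E_I(f)=(q-p)|\Delta f|$, inequality (2) holds with $\gamma:=\epsilon(q-p)/2$. ∎

The next lemma is what lets us handle algorithms that need not halt. Its exponential transform is modelled on the one in Hopf's maximum principle.

**Lemma 2.** *Let $I$ and $J$ be as in Lemma 1. Let $M_0,M_1$ be non-negative supermartingales for $I$, and let $s$ be a situation with $M_0(s)\le1-a$ and $M_1(s)\le b$. There is a bounded non-negative supermartingale $N$ for $I$ such that $\inf_{t\sqsupseteq s}N(t)=0$, and such that $N(t)\ge1$ whenever $t\sqsupseteq s$ and $\max\{M_0(t),M_1(t)\}\ge1$.*

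*Proof.* Replacing $M_x$ by $\min\{1,M_x\}$, we may assume that both take values in $[0,1]$. Take $h$ and $\gamma$ from Lemma 1, and put
$$D:=M_1-h(1-M_0).$$
We claim that $-e^{-\Lambda D}$ is a supermartingale for $I$ when $\Lambda$ is large enough.

Let $C:=\max|h''|$, $\kappa:=\min\{p,1-q\}$ and $Z:=\kappa^{-1}\ln(1/\kappa)$. The map $\xi\mapsto\ln(1-r+re^\xi)-r\xi$ vanishes at $0$ together with its derivative. Its second derivative is positive and jointly continuous in $\xi$ and $r\in I$. So there is a $c>0$ such that
$$\ln E_r(e^\phi)\ge E_r(\phi)+c(\Delta\phi)^2\quad\text{for all }r\in I\text{ and all gambles }\phi\text{ with }|\Delta\phi|\le Z.\tag{3}$$
Fix $\Lambda>C/(c\gamma^2)$.

Consider a situation $t$ and any $r\in I$. Write $d:=D(t\,\cdot)$, $f:=1-M_0(t\,\cdot)$ and $z:=|\Delta d|$. The supermartingale inequalities for $M_0$ and $M_1$ give
$$D(t)\ge\overline E_I(d+h\circ f)-h(\underline E_I(f)).$$
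By (2), this implies
$$D(t)\ge\underline E_I(d)+\gamma|\Delta f|.\tag{4}$$
By Taylor's theorem, it also implies
$$D(t)\ge E_r(d)+E_r(h\circ f)-h(E_r(f))\ge E_r(d)-C(\Delta f)^2.\tag{5}$$
We must show that $E_r(e^{-\Lambda d})\ge e^{-\Lambda D(t)}$. There are three cases.

- If $z\le\gamma|\Delta f|$, then $E_r(d)\le\underline E_I(d)+z\le D(t)$ by (4), and Jensen's inequality applies.
- If $\Lambda z\ge Z$, we use that $D(t)\ge\min d+\kappa z$ by (4). Then
$$E_r(e^{-\Lambda d})\ge\kappa e^{-\Lambda\min d}\ge\kappa e^{\Lambda\kappa z}e^{-\Lambda D(t)}\ge e^{-\Lambda D(t)}.$$
- Otherwise $|\Delta f|<z/\gamma$ and $\Lambda z<Z$. By (3) and (5),
$$\ln E_r(e^{-\Lambda d})\ge-\Lambda D(t)-\Lambda Cz^2/\gamma^2+c\Lambda^2z^2\ge-\Lambda D(t).$$

This proves the claim.

Since $D$ is bounded and $D(s)\le b-h(a)<0$, the number $\sigma:=\sup_{t\sqsupseteq s}e^{-\Lambda D(t)}$ is finite and exceeds $1$. Let
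$$N(t):=\frac{\sigma-e^{-\Lambda D(t)}}{\sigma-1}\quad\text{for }t\sqsupseteq s,$$
and let $N:=\sigma/(\sigma-1)$ elsewhere. This is a bounded non-negative supermartingale whose infimum over the extensions of $s$ is $0$. If $M_0(t)=1$ or $M_1(t)=1$, then $D(t)\ge0$, so $N(t)\ge1$. ∎

We now turn to several tapes, using the words of Appendix A.

A *regime* $\rho$ consists of a finite non-empty set $K$ of *active* tapes, a computable non-degenerate interval $I_j$ for each $j\in K$, and a finite set $L$ of *frozen* tapes that is disjoint from $K$. We write $v\sqsupseteq_\rho w$ if the word $v$ extends $w$ without writing on a frozen tape.

A *$\rho$-move from $w$* is a finitely supported probability distribution $\pi$ on $\{v:v\sqsupseteq_\rho w\}$ such that
$$\sum_v\pi(v)M(v^j)\le M(w^j)$$
for every $j\in K$ and every bounded supermartingale $M$ for $I_j$. Only the marginals of the active tapes are constrained by these inequalities. For a set $A$ of words, let
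$$V_\rho(A\mid w):=\sup\{\pi(A):\pi\text{ is a }\rho\text{-move from }w\}.$$
This is monotone and subadditive in $A$. It equals $1$ if $w\in A$, because staying at $w$ is a move. Moves can also be composed: if finitely many are made in succession, each chosen in view of the history so far, then the law of the final word is a move from the initial word.

The third statement of the next lemma is a version of the duality for marginal problems [5].

**Lemma 3.** *For every regime $\rho$, word $w$ and set of words $A$, the following hold.*

1. *Every $\rho$-move $\pi$ from $w$ satisfies $\sum_v\pi(v)V_\rho(A\mid v)\le V_\rho(A\mid w)$.*
2. *If $V_\rho(A\mid w)<1$, then $\inf_{v\sqsupseteq_\rho w}V_\rho(A\mid v)=0$.*
3. *$V_\rho(A\mid w)$ is the minimum of $\sum_{j\in K}M_j(w^j)$ over all $[0,1]$-valued supermartingales $M_j$ for $I_j$ such that $\sum_{j\in K}M_j(v^j)\ge1$ for all $v\in A$ with $v\sqsupseteq_\rho w$.*
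4. *For r.e. $A$ and rational $c$, the relation $V_\rho(A\mid w)>c$ is semi-decidable, uniformly in $w$, $L$, $c$ and an index for $A$.*

*Proof.* Write $V:=V_\rho(A\mid w)$.

(1) Follow $\pi$ by a nearly optimal move from each word in its support.

(2) Let $m$ be the infimum. By the first statement, $V\ge\pi(A)+m(1-\pi(A))$ for every move $\pi$ from $w$. Hence $V\ge V+m(1-V)$, so $m=0$.

(3) By the definition of a move, each such sum is at least $V$. For the converse, fix $\theta>V$ and a finite set $W$ of words $v\sqsupseteq_\rho w$ that contains $w$. Enlarge $W$ so that, for some $n$, the tuples $(v^j)_{j\in K}$ with $v\in W$ are exactly the tuples $(s_j)_{j\in K}$ with $s_j\sqsupseteq w^j$ and $|s_j|\le n$. The functions
$$F(v)=\sum_{j\in K}\big[M_j(v^j)-M_j(w^j)\big],$$
where each $M_j$ is a bounded supermartingale for $I_j$, form a convex cone in $\mathbb R^W$.

Some such $F$ satisfies $\theta+F\ge\mathbb I_A$ on $W$, where $\mathbb I_A$ is the indicator of $A$. Otherwise, the convex set of all $\mathbb I_A-\theta-F$ could be separated from the non-positive orthant. This would give a distribution $\pi$ on $W$ with $\pi(A)-\theta\ge\sum_v\pi(v)F(v)$ for all $F$ in the cone. Then $\pi$ would be a move with $\pi(A)\ge\theta$, which is impossible.

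Take such an $F$, and let $m_j$ be the minimum of $M_j$ on $\{s\sqsupseteq w^j:|s|\le n\}$. One word in $W$ realises all these minima, so
$$e:=\theta-\sum_{j\in K}\big[M_j(w^j)-m_j\big]\ge0.$$
On this finite tree, replace $M_j$ by $\min\{1,M_j-m_j+e/|K|\}$. Keep it constant beyond depth $n$, and set it to $1$ on situations that do not extend $w^j$. The resulting $[0,1]$-valued supermartingales sum to at most $\theta$ at $w$ and to at least $1$ on $A\cap W$. Now let $W$ increase to the set of all $v\sqsupseteq_\rho w$, let $\theta$ decrease to $V$, and take a pointwise convergent subsequence.

(4) By the third statement, $V>c$ holds exactly when no point of $[0,1]^{K\times\mathbb S}$ satisfies the supermartingale inequalities, the inequalities for the words in $A$, and $\sum_jM_j(w^j)\le c$. Since the $I_j$ are computable, effective compactness applies. ∎

The following proposition shows that a bit that can always be made to appear can also be biased, however many tapes it depends on.

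**Proposition 4.** *Let $\rho$ be a regime and let $[1-\theta_0,\theta_1]$ be an interval that lies in no $\mathcal C(I_j)$, $j\in K$. Let $A^0,A^1$ be sets of words such that $V_\rho(A^0\cup A^1\mid v)=1$ for all $v\sqsupseteq_\rho w$. Then $V_\rho(A^0\mid w)\ge\theta_0$ or $V_\rho(A^1\mid w)\ge\theta_1$.*

*Proof.* Suppose that both inequalities fail. For $x\in\{0,1\}$, take supermartingales $M^x_j$ for $A^x$ from Lemma 3(3). Add positive constants to them so that the numbers $m^x_j:=M^x_j(w^j)$ are positive and $\sum_jm^x_j=\theta_x$. Put
$$\tilde M^x_j:=\frac{\theta_x}{m^x_j}M^x_j,\qquad\text{so that}\qquad\tilde M^x_j(w^j)=\theta_x.$$
If $v\in A^x$ and $v\sqsupseteq_\rho w$, then the convex combination $\sum_j(m^x_j/\theta_x)\tilde M^x_j(v^j)$ is at least $1$. Hence $\tilde M^x_j(v^j)\ge1$ for some $j$.

For each $j$, apply Lemma 2 to $\tilde M^0_j$ and $\tilde M^1_j$ at $w^j$, obtaining $N_j$. Then $\sum_jN_j(v^j)\ge1$ for all $v\sqsupseteq_\rho w$ in $A^0\cup A^1$. The tapes can be extended separately, so some word $u\sqsupseteq_\rho w$ satisfies $\sum_jN_j(u^j)<1$. By the definition of a move, $V_\rho(A^0\cup A^1\mid u)<1$, a contradiction. ∎

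To change a frequency, we must bias many bits in the same direction. Call a triple $(a,b,\eta)$ of rationals, with $a\le b$ and $\eta>0$, a *target* for $\rho$ if $[a-4\eta,b+4\eta]$ is included in $(0,1)$ and lies in no $\mathcal C(I_j)$, $j\in K$.

Given a target, open sets $A^x_n$ of words, and a finite set $B\subseteq\mathbb N$, let $\operatorname{Bias}(B)$ be the set of words $v$ such that
$$|\{n\in B:v\in A^1_n\}|>(b+\eta)|B|\quad\text{or}\quad|\{n\in B:v\in A^0_n\}|>(1-a+\eta)|B|.$$

**Proposition 5.** *Let $(a,b,\eta)$ be a target for $\rho$. Suppose that the open sets $A^x_n$ satisfy $V_\rho(A^0_n\cup A^1_n\mid v)=1$ for all $n$ and all $v\sqsupseteq_\rho w$. Then for every $m\ge1$, there is a set $B$ of $m$ positions, all greater than $m$, such that $V_\rho(\operatorname{Bias}(B)\mid w)>\eta$.*

*Proof.* Let $\theta_0:=1-a+4\eta$ and $\theta_1:=b+4\eta$. By a diagonal argument, there is an infinite $\mathcal N\subseteq\mathbb N$ along which
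$$u_x(v):=\lim_{n\in\mathcal N}V_\rho(A^x_n\mid v)$$
exists for both $x$ and all $v\sqsupseteq_\rho w$. By Proposition 4, each such $v$ satisfies $u_x(v)\ge\theta_x$ for some $x$. By Lemma 3(1), no move increases the expectation of $u_x$.

We first make a move after which $u_0$ and $u_1$ can hardly change. Let $\Psi:=(1-u_0)^2+(1-u_1)^2$. Draw $v_0$ by a move from $w$ for which $\mathbb E[\Psi(v_0)]$ is within $\eta^2$ of its supremum over all such moves. Choose $X\in\{0,1\}$, as a function of $v_0$, such that $u_X(v_0)\ge\theta_X$.

Suppose that $v$ is obtained from $v_0$ by further moves. In the identity
$$\Psi(v)-\Psi(v_0)=\sum_x2\big(1-u_x(v_0)\big)\big(u_x(v_0)-u_x(v)\big)+\sum_x\big(u_x(v_0)-u_x(v)\big)^2,$$
the left side has expectation at most $\eta^2$, and the first sum has non-negative expectation. So the second sum has expectation at most $\eta^2$. By the Cauchy–Schwarz inequality,
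$$\mathbb E[u_X(v)]\ge\mathbb E[\theta_X]-\eta.\tag{6}$$

Next we define non-random positions $m<n_1<\dots<n_m$ and random words $v_1,\dots,v_m$. Since $v_{i-1}$ has finitely many possible values $v$, we can choose $n_i\in\mathcal N$ so large that $V_\rho(A^x_{n_i}\mid v)>u_x(v)-\eta$ for all of them and both $x$. Draw $v_i$ by a move from $v_{i-1}$ that gives $A^X_{n_i}$ a probability of at least $u_X(v_{i-1})-\eta$. By (6), and because the sets are open,
$$\mathbb P(v_m\in A^X_{n_i})\ge\mathbb E[\theta_X]-2\eta.$$
Let $B:=\{n_1,\dots,n_m\}$ and
$$Y:=\tfrac1m|\{n\in B:v_m\in A^X_n\}|-\theta_X+3\eta.$$
Then $\mathbb E[Y]\ge\eta$ and $Y\le1-\eta$, so $\mathbb P(Y>0)>\eta$. If $Y>0$, then $v_m\in\operatorname{Bias}(B)$. The law of $v_m$ is therefore the required move. ∎

**Proof of Theorem 1.** We build an infinite word $\omega$ by finite extensions while avoiding r.e. open sets, as in other constructions of this kind [7].

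A *condition* is a triple $(w,\rho,U)$, where $w$ is a word called its *stem*, $\rho$ is a regime, and $U$ is an r.e. open set of words with $V_\rho(U\mid w)<1$. A condition $(w',\rho',U')$ *refines* it if $w'\sqsupseteq_\rho w$, $U'\supseteq U$, $L'\supseteq L$, and $K'\supseteq K$ with the same intervals on $K$. Activating or freezing further tapes removes moves, and so cannot increase $V$. Lemma 3(1) gives the following principle.

> (∗) If $(w,\rho,U)$ is a condition and $V_\rho(A\mid w)>V_\rho(U\mid w)$, then $(v,\rho,U)$ is a condition for some $v\in A$ with $v\sqsupseteq_\rho w$.

Indeed, otherwise every move $\pi$ from $w$ would satisfy $\pi(A)\le\sum_v\pi(v)V_\rho(U\mid v)\le V_\rho(U\mid w)$.

We construct a sequence of successive refinements and let $\omega$ be the limit of their stems. No prefix of $\omega$ will belong to any of the sets $U$, since otherwise the stem of a later condition would belong to that condition's own set.

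Start with the empty word, one active tape with an interval from $\mathcal G$, and $L=U=\emptyset$. There are countably many initial tasks, and each task creates at most countably many new ones. We schedule them so that every task is eventually carried out. In Tasks 1–4, $(w,\rho,U)$ is the current condition.

*Task 1, for each $I\in\mathcal G$.* Activate a tape outside $K\cup L$ and give it the interval $I$.

*Task 2, for each active tape $j$ and each $n$.* Ensure that $|w^j|\ge n$. Appending $n$ independent bits to tape $j$, with a fixed probability in $I_j$, is a move. So (∗) applies.

*Task 3, for each active tape $j$ and each lower semicomputable test supermartingale $T$ for $I_j$.* Choose an integer $c$ that exceeds $T$ on all prefixes of $w^j$ and satisfies $T(w^j)/c<1-V_\rho(U\mid w)$. Let
$$T^c(s):=\begin{cases}1&\text{if }T>c\text{ on some prefix of }s,\\ T(s)/c&\text{otherwise.}\end{cases}\tag{7}$$
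This is a $[0,1]$-valued supermartingale for $I_j$. Let $U_T$ be the r.e. open set of words $v$ such that $T>c$ on some prefix of $v^j$. Then $V_\rho(U_T\mid w)\le T(w^j)/c$, so we may replace $U$ by $U\cup U_T$.

These three kinds of task ensure that every active tape $j$ receives an infinite path that is ML-random for $I_j$. This path is computable from $\omega$, which proves the first statement.

*Task 4, for each Turing functional $\Phi$.* Let
$$A^x_n:=U\cup\{v:\Phi^v(n)=x\}.$$
By a *pair* we mean a word $v\sqsupseteq_\rho w$ together with a finite set $L^*\supseteq L$ that is disjoint from $K$. Let $\rho[L^*]$ be $\rho$ with $L$ replaced by $L^*$.

Suppose first that $V_{\rho[L^*]}(A^0_n\cup A^1_n\mid v)<1$ for some $n$ and some pair $(v,L^*)$. Then pass to the condition $(v,\rho[L^*],A^0_n\cup A^1_n)$. This makes $\Phi^\omega(n)$ undefined.

Otherwise, Proposition 5 applies to the regime $\rho[L^*]$ and the word $v$, for every pair $(v,L^*)$. We keep the current condition, and do the following for each target $(a,b,\eta)$ for $\rho$.

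List all pairs recursively as $(v_i,L_i)_{i\ge1}$, each infinitely often. Given $B_1,\dots,B_{i-1}$, let $m_i:=i(1+\max\bigcup_{k<i}B_k)$, where $\max\emptyset:=0$. Search for a set $B_i$ of $m_i$ positions, all greater than $m_i$, such that
$$V_{\rho[L_i]}(\operatorname{Bias}(B_i)\mid v_i)>\eta.$$
Such a set exists by Proposition 5, and the search is effective by Lemma 3(4). So $B_\infty:=\bigcup_iB_i$ is an infinite recursive set. We create the following tasks.

*Task 5, for this functional and target, and each $i_0$.* Put the stem into $\operatorname{Bias}(B_i)$ for some $i\ge i_0$.

Suppose this task comes up at a later condition $(w',\rho',U')$. By Lemma 3(2), we may extend the stem so that $V_{\rho'}(U'\mid w')<\eta$. Put
$$L^*:=L'\cup(K'\setminus K).$$
Then $(w',L^*)$ is a pair, so it equals $(v_i,L_i)$ for some $i\ge i_0$. Every $\rho[L^*]$-move is a $\rho'$-move, because it writes neither on $L'$ nor on any tape activated since Task 4. Hence $V_{\rho'}(\operatorname{Bias}(B_i)\mid w')>\eta$, and (∗) completes the task. The newer tapes only pause during this step, and remain active afterwards.

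It remains to prove the second statement. Let $y=\Phi^\omega$ be a path. Then the second alternative held in Task 4 for $\Phi$. Let $K$ be the set of tapes that were active at that time.

Suppose that $I_{\rm wCH}(y)\notin\bigcup_{j\in K}\mathcal C(I_j)$. This finite union is closed and contains all degenerate intervals. So there is a target $(a,b,\eta)$ with $I_{\rm wCH}(y)\subseteq[a,b]$.

For infinitely many $i$, some prefix of $\omega$ lies in the corresponding set $\operatorname{Bias}(B_i)$, and no prefix lies in $U$. For these $i$, either $y$ has more than $(b+\eta)|B_i|$ ones on $B_i$, or it has more than $(1-a+\eta)|B_i|$ zeros there. At most $|B_i|/i$ elements of $B_\infty$ precede $B_i$. The relative frequency of ones in $y$ along $B_\infty$ therefore has a limit point outside $[a,b]$. So $y$ is not wCH-random for $[a,b]$, contradicting Proposition 1.

Thus $I_{\rm wCH}(y)\in\mathcal C(I_j)$ for some $j\in K$. Every $I_{\rm R}(y)$ includes $I_{\rm wCH}(y)$, and so belongs to $\mathcal C(I_j)$ as well. ∎

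**Proof of Corollary 1.** By assumption, the path of Theorem 1 computes some $y$ that is wCH-random for $J$. Then $J\supseteq I_{\rm wCH}(y)$, so $J\in\mathcal C(I)$ for some $I\in\mathcal G$. Apply Proposition 2. ∎

### Proofs for Section 5

**Proof of Theorem 2.** Every spectrum contains $[0,1]$, so necessity follows from Proposition 2.

Conversely, let $\mathcal S$ be non-empty and closed under simulation. Then it contains all computable degenerate intervals. If it contains nothing else, any computable path has spectrum $\mathcal S$ for all six notions.

Otherwise, apply Theorem 1 to the set $\mathcal G$ of non-degenerate members of $\mathcal S$, and let R be any of the six notions. The first statement of that theorem, Proposition 1 and the constant paths give $\mathcal S\subseteq\mathcal S_{\rm R}(\omega)$. If $y\le_T\omega$ is R-random for a computable $J$, then $J\supseteq I_{\rm R}(y)$. So $J\in\mathcal C(I)$ for some $I\in\mathcal G$, and hence $J\in\mathcal S$. ∎

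**Proof of Corollary 2.** (1) Apply Theorem 1 to the set of computable $I$ with $\lambda_0<\lambda(I)<\infty$. By Proposition 3, $\lambda(I_{\rm R}(y))>\lambda_0$ for all $y\le_T\omega$. For each such $I$, some $y\le_T\omega$ has $I_{\rm R}(y)\subseteq I$, so the infimum is $\lambda_0$.

(2) Apply Theorem 1 to $\mathcal G$. By Proposition 3, $\lambda(I_{\rm R}(y))\ge\lambda_0$ for all $y\le_T\omega$, with equality only if $I_{\rm R}(y)\in\mathcal G$. For each $I\in\mathcal G$, some $y\le_T\omega$ has $I_{\rm R}(y)\subseteq I$. The lower bound on the width then forces $I_{\rm R}(y)=I$. ∎

### Proofs for Section 6

**Proof of Theorem 3.** We use small biases to write messages into $\omega$ that only $\alpha$ can recognise as true. The idea resembles the coding of Posner and Robinson [10].

Divide the positions into consecutive *zones*. Zone $k$ consists of $k$ blocks of odd length $\ell_k$, followed by one *test position*. Its *message* is the string of the $k$ majority values of its blocks. To *send* a string $\tau$ of length $k$, draw the bits of block $i$ independently, each equal to $\tau_i$ with probability $1/2+1/(4k)$. Choose $\ell_k$ recursively, so large that the message then equals $\tau$ with probability at least $1-2^{-k}$.

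Zone $k$ is *live* if its message is $\alpha_{1:k}$. Selecting the test positions of live zones is a selection rule recursive in $\alpha$. A situation is *complete* if it ends at the end of a zone.

*Claim.* Let $s$ consist of $k$ complete zones, and put $\delta:=2^{-k}$. Let $M$ be a $[0,1]$-valued supermartingale for $[1/2-1/(4k),1/2+1/(4k)]$ that is lower semicomputable relative to $\beta$. For each $x\in\{0,1\}$, there is a complete $t\sqsupseteq s$ with exactly one new live zone, whose test outcome is $x$, such that $M(t)\le M(s)+5\delta$.

To prove the claim, let $m\le M(s)$ be the infimum of $M$ over the complete extensions of $s$ without new live zones. Choose such an extension $s'$ with $M(s')<m+\delta$.

For each string $\tau$ whose length exceeds the number of zones in $s'$, define a random extension $S_\tau$ of $s'$ as follows. In the zones before zone $|\tau|$, send the constant string with digit $1-\alpha_1$ and draw a fair test outcome. In zone $|\tau|$, send $\tau$ and stop before the test position. With probability at least $1-\delta$, all these messages come out as sent.

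The numbers $e_z(\tau):=\mathbb E[M(S_\tau z)]$, for $z\in\{0,1\}$, are lower semicomputable relative to $\beta$, uniformly in $\tau$. Since $M$ is a supermartingale,
$$\tfrac12\big(e_0(\tau)+e_1(\tau)\big)\le M(s')<m+\delta.$$
If $\tau$ is not a prefix of $\alpha$, then correctly sent messages create no live zone. In that case $e_{1-x}(\tau)\ge m-\delta$, and so $e_x(\tau)<m+3\delta$.

Fix a rational $c\in(m+3\delta,m+4\delta)$. The set $\{\tau:e_x(\tau)>c\}$ is r.e. in $\beta$ and contains only prefixes of $\alpha$. It is finite, because $\alpha\not\le_T\beta$. So $e_x(\tau)\le c$ for some long prefix $\tau$ of $\alpha$. Since $M$ takes values in $[0,1]$, some value $t$ of $S_\tau x$ with all messages as sent satisfies $M(t)\le c+\delta$. This proves the claim.

Now list as $T_1,T_2,\dots$ the test supermartingales that are lower semicomputable relative to $\beta$ and are supermartingales for some interval with $1/2$ in its interior. Start with any situation of six complete zones and with $M=0$, and apply the claim repeatedly.

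Between applications, admit the $T_i$ one at a time. Admit $T_i$ only when the current number $k$ of zones is so large that $T_i$ is a supermartingale for $[1/2-1/(4k),1/2+1/(4k)]$. On admitting it, choose an integer $c_i$ such that the supermartingale $T_i^{c_i}$ from (7) is below $2^{-i-1}$ at the current situation. At each stage, use $M:=\min\{1,\sum_iT_i^{c_i}\}$, with the sum taken over the admitted $i$. This $M$ meets the assumptions of the claim.

The value of $M$ at the current situation never exceeds
$$\sum_{i\ge1}2^{-i-1}+5\sum_{k\ge6}2^{-k}<1.$$
So each $T_i$ is bounded by $c_i$ on the limit path $\omega$, which is therefore almost ML-random for $1/2$ relative to $\beta$. The successive test outcomes $x$ can be chosen freely. Choose them so that their relative frequencies have both $0$ and $1$ as limit points. Then $I^\alpha_{\rm CH}(\omega)=[0,1]$.

Proposition 1 relativises, so $I^\beta_{\rm R}(\omega)=\{1/2\}$ and $I^\alpha_{\rm R}(\omega)=[0,1]$ for the four stated notions. Conversely, if $\alpha\le_T\beta$, then every test that consults $\alpha$ can be carried out with $\beta$, so $I^\alpha_{\rm R}(\omega)\subseteq I^\beta_{\rm R}(\omega)$ for every path $\omega$. ∎
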